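# Exact line search can make the conjugate gradient like method diverge in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate gradient like method of Estatico, Gratton, Lenti and Titley-Peloquin for the minimum $p$-norm solution of $Ax=b$ chooses its step by minimizing the residual over a bounded interval. Classical conjugate gradients need no such bound. We show that in $L^p$ it cannot be dropped. For every $1<p<2$, $1<r<\infty$ and every relaxation parameter $0\le\gamma\le 1/2$, we construct a compact operator $A:L^p(0,1)\to L^r(0,1)$ and data $b\in\mathcal R(A)$ for which every unrestricted line search has a unique global minimizer, the residuals decay faster than any power of the iteration number, and the norms of the iterates tend to infinity. The case $\gamma=0$ is steepest descent. Consequently, the discrepancy principle does not regularize the iteration without the bound. For $\gamma=0$ and $r=2$ we also prove that the iterates grow at most linearly.

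**Keywords** Iterative regularization · Banach spaces · Conjugate gradient method · Exact line search

**Mathematics Subject Classification** 65J20 · 47A52 · 65F10

## 1 Introduction

We consider the equation
$$Ax=b, \tag{1}$$
where $A:L^p\to L^r$ is linear and bounded, $1<p<2$, $1<r<\infty$ and $b\in\mathcal R(A)$. Let $\bar x$ be its solution of minimum norm.

Building on the Landweber method of Schöpfer, Louis and Schuster [11], Estatico, Gratton, Lenti and Titley-Peloquin [3] proposed the iteration
$$x^*_{k+1}=x^*_k+\alpha_kp^*_k,\qquad x_{k+1}=j_q(x^*_{k+1}),\qquad p^*_{k+1}=-A^*j_r(Ax_{k+1}-b)+\gamma\frac{R_{k+1}^r}{R_k^r}\,p^*_k, \tag{2}$$
started from $x_0^*=0$ and $p_0^*=A^*j_r(b)$. Here $q$ is the conjugate exponent of $p$, $j_q$ and $j_r$ are the duality maps, $R_k=\|Ax_k-b\|$, and $\gamma<1/2$ is a relaxation parameter. The step is
$$\alpha_k=\arg\min_{\alpha\in[0,T_k]}\|Aj_q(x_k^*+\alpha p_k^*)-b\|. \tag{3}$$
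The bound $T_k$ involves $\|A\|$ and the constant of the Xu–Roach inequality. In [3] it serves to make the Bregman distance to $\bar x$ decrease.

Is this bound needed, or is it an artifact of the proof? The Hilbert space theory suggests the latter. There, steepest descent and conjugate gradients converge with unrestricted exact steps [6], and conjugate gradients with the discrepancy principle regularize [8]. The convergence results that we know for such dual iterations in Banach spaces either limit the step, as in [3, 5, 11], or obtain it from a Bregman projection, as in [4]. They do not decide the question.

We prove that a bound is needed for all exponents and all relaxation parameters admitted in [3], and also for $\gamma=0$. With $T_k=\infty$, there is a consistent equation on $L^p(0,1)$ with a compact operator for which $R_k\to0$ rapidly while $\|x_k\|\to\infty$. No ambiguity in the line search is involved, since each minimizer is unique.

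The closest negative results that we know are due to Bolte and Pauwels [2]. They construct a smooth convex function in the plane for which exact line search gives a bounded non-convergent sequence, and a Legendre function for which mirror descent does not converge. In our setting the objective is the residual of a linear equation and the mirror map is the standard one. Only $A$ and $b$ can be chosen, and the iterates are unbounded.

As in [2] and in Powell's counterexamples [10], we prescribe the orbit first and find the problem afterwards. The orbit is close to a sequence of reflections, which in a Hilbert space preserve the error. Since $j_q'(0)=0$, a part of $x_k^*$ that switches between the values $0$ and $1$ lets each reflection gain a little. This gain moves the oscillation towards smaller singular values and increases its amplitude. Short intermediate steps make every iterate a stationary point of its line search. Further equations, satisfied by all iterates and violated elsewhere on the search curves, turn these points into global minimizers.

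Section 2 collects the tools. Section 3 contains the main theorem, and Section 4 treats noisy data. Section 5 discusses matrices and the speed of divergence, and Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $q>2$, $j(s)=j_q(s)=|s|^{q-2}s$ and $\langle u,x\rangle=\int ux$. Inner products are written $(\cdot,\cdot)$, and $I(v)=v/\|v\|^2$ for a nonzero vector of a Hilbert space. Countable families of random variables are realized on intervals. We may work on any bounded interval, since a normalized dilation transfers the iteration to $(0,1)$.

### 2.1 Data in a Hilbert space

Every separable Hilbert space $H$ embeds isometrically in $L^r(0,1)$, by means of independent Gaussian variables. Let $A:L^p\to H$, $b\in H$ and $r_k=b-Ax_k$. After the embedding, the functional $-A^*j_r(Ax_k-b)$ is still minus the gradient of $\|Ax-b\|^r/r$. In terms of the adjoint of the original operator, it therefore equals $R_k^rA^*I(r_k)$. Hence $p_k^*=R_k^rA^*W_k$, where
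$$W_k=I(r_k)+\gamma W_{k-1},\qquad W_{-1}=0. \tag{4}$$
With $T_k=\infty$ the iterates do not depend on $r$. It is thus enough to construct an example with data in a Hilbert space.

### 2.2 Functions with prescribed pairings

For a countable matrix $E$, let $\|E\|_f$ be the infimum of $\sup_i\|a_i\|\sup_{i'}\|b_{i'}\|$ over all representations $E(i,i')=(a_i,b_{i'})$ in a Hilbert space. This is a countably subadditive norm. If $E$ has rank one, or only one nonzero diagonal, then $\|E\|_f\le\sup|E(i,i')|$. Splitting a matrix into single rows and columns gives
$$|E(i,i')|\le c_i+c_{i'}\ \text{ for all } i,i'\quad\Longrightarrow\quad\|E\|_f\le2\sum_i c_i. \tag{5}$$

We use a result of Krivine [7] (see also [1]): for countable families $(a_i)$, $(b_{i'})$ in the unit ball of a Hilbert space, there are two families of random signs whose cross-correlations are $\frac2\pi c\,(a_i,b_{i'})$, where $c=\log(1+\sqrt2)$. To obtain them, one uses the series of the sine to find unit vectors with inner products $\sin(c(a_i,b_{i'}))$, and takes the signs of the associated Gaussian variables.

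The next lemma exploits the fact that the averages of $v$ and $j(v)$ can be prescribed independently. The same fact underlies Opial's observation [9] that the duality map of $L^p$ is not weakly continuous.

**Lemma 1** *There is $c_0=c_0(q)>0$ with the following property. Let a countable index set be partitioned into blocks of one or two elements. Let $F$ be a matrix with $F(i,i')=0$ for distinct $i,i'$ in the same block. Suppose that, for some weights $\mathsf w_i>0$,*
$$E(i,i')=\mathsf w_i^{-1/q}\mathsf w_{i'}^{-1/p}F(i,i')-\delta_{ii'}\qquad\text{satisfies}\qquad\|E\|_f\le c_0.$$
*Then there are simple functions $v_i$ on $(0,1)$ with $\langle v_i,j(v_{i'})\rangle=F(i,i')$ for all $i,i'$. Moreover $|v_i|=F(i,i)^{1/q}m_i$, where the joint law of the $m_i$ does not depend on $F$ and different blocks are independent. At each point exactly one $m_i$ of each block is nonzero, and its value lies in $[1/2,2]$.*

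*Proof* By scaling, assume $\mathsf w_i=1$. Krivine's result gives variables $X_i,X_i'$, bounded by $\sqrt{2c_0}$, with $\mathbb EX_iX'_{i'}=E(i,i')$. Let $\mathcal G$ be the $\sigma$-algebra they generate.

Independently of $\mathcal G$ and of the other blocks, choose in each block a uniformly random index and a uniformly random number in $\{1,2\}$. Let $m_i$ be $0$ if $i$ is not chosen, and otherwise the chosen number times a constant that makes $\mathbb Em_i^q=1$. This constant lies in $(1/2,1)$. Thus $|v_i|=F(i,i)^{1/q}m_i$ takes two nonzero values $\lambda_i,2\lambda_i$, each with probability $\pi_i\in\{1/2,1/4\}$.

Given all this, choose the signs of the $v_i$ independently, with means $\beta_1$ and $\beta_2$ for the two values, where
$$\pi_i\lambda_i(\beta_1+2\beta_2)=X_i,\qquad\pi_i\lambda_i^{q-1}(\beta_1+2^{q-1}\beta_2)=X_i'.$$
Since $q\ne2$, this system has a solution in $[-1,1]^2$ when $c_0$ is small. Then $\mathbb E(v_i\mid\mathcal G)=X_i$ and $\mathbb E(j(v_i)\mid\mathcal G)=X_i'$. Conditional independence gives the required pairings between different blocks. Within a block they follow from the disjoint supports and the choice of the moduli. ∎

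### 2.3 Splitting a residual

The following lemma will produce the residuals before and after a short step.

**Lemma 2** *Let $0\le\gamma\le1/2$ and $0<h'<h\le1/4$. There is a number $\mathcal N\asymp\sqrt h$ with the following property. If $(V,\eta)=\gamma h-h'$ and $\|V\|\|\eta\|=\mathcal N$, then there are vectors $r^\pm$ with*
$$r^--r^+=\eta,\quad I(r^+)+\gamma I(r^-)=V,\quad (I(r^-),\eta)=h,\quad (I(r^+),\eta)=-h',\quad\frac{\|r^-\|^2}{\|r^+\|^2}=\frac{1-h'}{1-h}.$$
*With $\bar r=(1+\gamma)I(V)$, they satisfy $\|r^\pm\|=(1+O(h))\|\bar r\|$ and $r^\pm=\lambda\bar r+c^\pm\eta$. The numbers $\lambda=1+O(h)$, $c^-\in[2/3,1]$ and $c^+=c^--1$ depend only on $h,h',\gamma$.*

*Proof* Take vectors in the plane with $\|r^+\|=1$, $\|r^-\|^2=(1-h')/(1-h)$ and $(r^-,r^+)=1-h'$. Define $\eta$ and $V$ by the first two identities. The other identities follow, and
$$\|\eta\|^2=\frac{h+h'-2hh'}{1-h},\qquad\|V\|^2=(1+\gamma)^2+O(h).$$
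Put $\mathcal N=\|V\|\|\eta\|$. Solving the first two identities for $r^\pm$ gives the stated representation, with $c^-=(1+\gamma\|r^-\|^{-2})^{-1}$. Every pair $(V,\eta)$ as in the statement arises from this one by an isometry and a scaling $(r^\pm,\eta,V)\mapsto(sr^\pm,s\eta,V/s)$, and these preserve all the assertions. ∎

### 2.4 From an orbit to an operator

Suppose that we are given, for $k\ge0$, nonzero vectors $r_k\in H$, numbers $a_k>0$ and simple functions $u_k$ on a bounded interval $\Omega$, with $u_0=0$. Define $W_k$ by (4), and put
$$b=r_0,\quad R_k=\|r_k\|,\quad y_k=\sum_{l<k}a_lW_l,\quad x_k=j(u_k),\quad g_k=\frac{u_{k+1}-u_k}{a_k}-\gamma\frac{u_k-u_{k-1}}{a_{k-1}}\ \ (k\ge1).$$
We call these data an *admissible orbit* if the following conditions hold for $k,l\ge1$.

- **(O1)** $\langle u_l,x_k\rangle=(y_l,b-r_k)$.
- **(O2)** $\int g_k|u_k|^{q-2}(u_k-u_{k-1})=0$.
- **(O3)** The map $y_k\mapsto u_k$ extends to a compact linear operator from $H_0=\overline{\operatorname{span}}\{y_k\}$ to $L^q(\Omega)$.
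- **(O4)** For some $M$, the quantities $|u_k|$, $1/|u_k|$, $1/a_k$ and $R_k^2/(R_k^2-R_{k+1}^2)$ are positive and at most $(k+1)^M$. Moreover $R_k$ decays faster than any power of $k$.
- **(O5)** On a subinterval $\Omega_0$ of length one, $u_k=\ell_kU_k$, where $\ell_k>0$ and the $U_k$ are independent and uniform on $\{\pm1,\pm2\}$.
- **(O6)** Some $\hat x\in L^p(\Omega)$ satisfies $\langle u_k,\hat x\rangle=(y_k,b)$ for all $k$, and its restriction to $\Omega_0$ is a finite linear combination of the $U_k$.

**Proposition 1** *For an admissible orbit there is a compact $A:L^p(\Omega)\to H_0\oplus\ell^2$ with $A\hat x=(b,0)$ such that (2)–(3), with $T_k=\infty$ and data $(b,0)$, produces $x_k^*=u_k$ with residual norms $R_k$. Each step is the unique minimizer over $\alpha\in\mathbb R$.*

*Proof* Let $A_0$ be the adjoint of the operator in (O3). All $r_k$ lie in $H_0$, so
$$A_0x_k=b-r_k,\qquad A_0\hat x=b,\qquad a_kA_0^*W_k=u_{k+1}-u_k,\qquad A_0^*I(r_k)=g_k\ \ (k\ge1).$$

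Let $\psi=1_{\{2\}}-1_{\{1\}}$. For $k\ge1$, put $\psi_k^\pm=\psi(\pm U_k)\psi(U_{k+1})$ on $\Omega_0$ and $\psi_k^\pm=0$ elsewhere. These functionals annihilate $\hat x$ and every $x_l$.

Fix $k\ge1$ and consider the search curve $x(s)=j((1-s)u_k+su_{k+1})$. Put $\xi=|1-s|\ell_k$ and $\zeta=|s|\ell_{k+1}$. If $s\ne0,1$, then for one of the two signs,
$$16\,|\langle\psi_k^\pm,x(s)\rangle|=\int_\xi^{2\xi}\!\!\int_\zeta^{2\zeta}j''(\xi'+\zeta')\,d\zeta'd\xi'\ \ge\ c_q\,\xi\zeta(\xi+\zeta)^{q-3}.$$
By this inequality and (O4), there is $M'\ge1$, independent of $k$, such that with $\varkappa=(k+1)^{-M'}$,
$$\max_\pm|\langle\psi_k^\pm,x(s)\rangle|\ge\varkappa\min(|s|,|1-s|)\qquad\text{for all }s,$$
$$2R_k^2\,|\langle g_k,x(s)-x_k\rangle|<R_k^2-R_{k+1}^2\qquad\text{for }|s|\le\varkappa,$$
$$|\langle g_{k+1},x(s)-x_{k+1}\rangle|\le(s-1)^2/\varkappa\qquad\text{for }|s-1|\le\varkappa.$$
The last bound is Taylor's formula. The linear term vanishes by (O2), and the argument of $j$ has modulus at least $|u_{k+1}|/2$.

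Let $Ax$ consist of $A_0x$ and of the coordinates $2R_k(k+1)^{2M'}\langle\psi_k^\pm,x\rangle$, $k\ge1$. By (O4), $A$ is compact. The new coordinates do not change the residuals or the directions at the points $x_l$. For $l=k$ and $l=k+1$, the squared residual $\Phi(s)$ at $x(s)$ satisfies
$$\Phi(s)\ge R_l^2\big(1-2\langle g_l,x(s)-x_l\rangle\big)+4R_k^2\varkappa^{-2}\min(|s|,|1-s|)^2. \tag{6}$$
Also, $\Phi(s)$ is at least the last term alone. Using $l=k$ for $|s|\le\varkappa$, $l=k+1$ for $0<|s-1|\le\varkappa$, and the last term elsewhere, we get $\Phi(s)>R_{k+1}^2=\Phi(1)$ for all $s\ne1$.

For $k=0$ we have $\Phi(s)=\|b-j(s)(b-r_1)\|^2$. Conditions (O1) and (O2) give $b\ne r_1$ and $(r_1,b-r_1)=0$, so $s=1$ is again the unique minimizer. Induction on $k$ completes the proof. ∎

## 3 CG without the step bound: the noise-free case

**Algorithm 1** *Conjugate gradient like method with exact line search*

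Choose $\gamma\in[0,1/2]$. Set $k=0$, $x_0^*=x_0=0$ and $p_0^*=A^*j_r(b)$.

**While** $R_k>0$: let $\alpha_k$ minimize $\|Aj_q(x_k^*+\alpha p_k^*)-b\|$ over $\alpha\ge0$, apply (2), and increase $k$ by one.

This is the method of [3] with the bound $T_k$ removed.

**Theorem 1** *Let $1<p<2$, $1<r<\infty$ and $0\le\gamma\le1/2$. There are a compact operator $A:L^p(0,1)\to L^r(0,1)$, data $b\in\mathcal R(A)$ and $c>0$ such that every line search in Algorithm 1 has a unique minimizer, even over $\alpha\in\mathbb R$, and*
$$\|x_k\|^p\ge c\,k^{1/8},\qquad 0<R_k\le c^{-1}\exp(-c\,k^{1/4})\qquad(k\ge1).$$

*Proof* By Section 2.1 and Proposition 1, it suffices to construct an admissible orbit with these bounds. We proceed in six steps:

1. we define the long steps in $H$;
2. we insert the short steps, leaving four parameters free for each of them;
3. we define explicit functions that nearly satisfy (O1);
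4. we show that Lemma 1 can correct the remainder;
5. we choose the parameters so that (O1) and (O2) hold exactly;
6. we verify the other conditions.

The indices $k\ge2$ are grouped in pairs
$$n^-=2(n-N)+2,\qquad n^+=n^-+1\qquad(n\ge N).$$
The step from $n^-$ to $n^+$ is short, and the next one is long. We use a small number $t>0$, and put $t'=t^{q/2}$ and $P=1/(2tt')$. The value of $t$ depends only on $q$ and is fixed in the fourth step. Afterwards $N$ is taken large.

Constants in $O(\cdot)$ and $\asymp$ may depend on $q,\gamma,t$, and $o(1)$ refers to $N\to\infty$. All estimates are uniform in the indices and in the free parameters. For vectors they refer to the norm.

**1. First step: the long steps.**

Let $H=\mathbb R^2\oplus L^2(0,\infty)\oplus\ell^2\oplus\ell^2$. Let $\{b,b'\}$ be an orthonormal basis of the first summand, and $(e_n)_{n\ge N}$, $(f_n)_{n\ge N}$ orthonormal bases of the last two. Put
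$$G(s)=\lfloor s\rfloor^{1/4},\quad\Lambda(s)=e^{\sqrt s},\quad G_n=n^{1/8},\quad\Lambda_n=e^{n^{1/4}},\quad\chi_n=1_{[\sqrt n,\sqrt n+1)}.$$
For $|s-\sqrt n|\le4$, both $G(s)/G_n$ and $\Lambda(s)/\Lambda_n$ are $1+O(n^{-1/4})$. Also $\|\chi_{n+1}-\chi_n\|\le n^{-1/4}$.

Let $\theta_{N-1}=0$ and
$$\theta_n=1-\gamma^2\theta_{n-1},\qquad\tau_n=\exp(4^{N-n}),\qquad 4w_n=\theta_n^2\tau_{n+1}+\tau_n+(1-\theta_n)^2\tau_{n-1}.$$
For $n\ge N$ we have $1-\gamma^2\le\theta_n\le1$ and $|\theta_{n+1}-\theta_n|\le4^{N-n-1}$. Since $e^{-3s/4}\le1-s/2$ on $[0,1]$,
$$4(w_n-w_{n+1})\ge\tau_n-\tau_{n+1}-2\tau_n|\theta_{n+1}-\theta_n|\ge0. \tag{7}$$

Define
$$Y_n=(-1)^n\Lambda\sqrt G\,\chi_n+\Lambda_n\sqrt{\tau_n}\,e_n,\qquad T=\frac{\Lambda_N^2}{N},\qquad\omega=\frac{(2+\gamma)^{2-q}}{1+\gamma}\in(0,1).$$
As $\|Y_N\|/T=o(1)$, we can choose $c'\asymp1$ such that $v=c'b'+Y_N/T$ has $\|v\|^2=\omega/(1-\omega)$. Set
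$$r_0=b,\qquad r_1=I(b+v),\qquad a_0=a_1=T.$$
Then $W_1=(1+\gamma)b+v$ and
$$(r_1,b)=R_1^2=1-\omega. \tag{8}$$

Put
$$Z_{N-1}=Tb,\qquad Z_n=T\big((2+\gamma)b+c'b'\big)+Y_n\quad(n\ge N).$$
Thus $y_1=Z_{N-1}$ and $y_2=Z_N$. The $Z_n$ have mutually orthogonal biorthogonal vectors $Z_n^\sharp$ of norm $O(1/\Lambda_n)$, namely
$$Z_{N-1}^\sharp=\frac{b-(2+\gamma)b'/c'}{T},\qquad Z_n^\sharp=\frac{e_n}{\Lambda_n\sqrt{\tau_n}}\quad(n\ge N).$$

Let $L_{N-1}=T$. For lengths $L_n$ to be chosen, put
$$D_n=\frac{Z_{n+1}-Z_n}{L_n},\qquad V_n=D_n-\gamma^2D_{n-1},\qquad\bar r_n=(1+\gamma)I(V_n).$$
Note that $D_{N-1}=W_1$. We choose $L_n=2G_n/((1+\gamma)\vartheta_n)$ inductively, with $\vartheta_n\in[1/4,2]$, so that
$$\|\bar r_n\|^2=(G_n+w_n)/\Lambda_n^2. \tag{9}$$
This is possible by the intermediate value theorem because, with $\vartheta_{N-1}=0$,
$$V_n=-(-1)^n(1+\gamma)\Lambda_nG_n^{-1/2}\big((\vartheta_n+\gamma^2\vartheta_{n-1})\chi_n+o(1)\big).$$
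It also follows that $\vartheta_n=1-\gamma^2\vartheta_{n-1}+o(1)$, and hence $\vartheta_n=\theta_n+o(1)$.

Since $\bar r_n=\|\bar r_n\|^2V_n/(1+\gamma)$, we have for $n>N$
$$2\Lambda_n^2\,\bar r_n=\lambda_n(Y_{n+1}-Y_n)+\lambda_n'(Y_{n-1}-Y_n),\qquad\lambda_n=\theta_n+o(1),\quad\lambda_n'=1-\theta_n+o(1). \tag{10}$$
For $n=N$ the same holds with $\lambda'_N=0$, except that $\bar r_N$ contains the additional term $O(\|\bar r_N\|^2)W_1$. Because $(Y_m,Y_N)=O(\Lambda_N^2G_N)$, the inner product of this term with any $Z_m$ is $O(T\|\bar r_N\|^2)=o(1)$. Taking norms in (10) gives
$$\Lambda_n^2\|\bar r_n\|^2=G_n(\lambda_n+\lambda_n')^2+w_n+o(1),$$
and (9) then yields $\lambda_n+\lambda_n'=1+o(1)/G_n$.

Let $\mathsf M$ multiply by $\Lambda\sqrt G$ in $L^2(0,\infty)$ and by $\Lambda_n\sqrt{\tau_n}$ along $e_n$. Then $Y_m=\mathsf M((-1)^m\chi_m+e_m)$. Apart from the additional term at $n=N$,
$$-\mathsf M\bar r_n=(-1)^nG\chi_n+\tfrac12\big(\tau_ne_n-\theta_n\tau_{n+1}e_{n+1}-(1-\theta_n)\tau_{n-1}e_{n-1}\big)+o(1).$$
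Put $B(n+1,n)=\theta_n\tau_{n+1}/2$, $B(n-1,n)=(1-\theta_n)\tau_{n-1}/2$, and $B=0$ elsewhere. For $m,n\ge N$ we obtain
$$-(Z_m,\bar r_n)=(-1)^{m+n}\!\int G\chi_m\chi_n+\frac{\tau_n}2\delta_{mn}-B(m,n)+E_1(m,n),\qquad\|E_1\|_f=o(1). \tag{11}$$
The same argument applies if $\bar r_n$ is multiplied by $1+O(1/n)$.

**2. Second step: the short steps.**

Put $\epsilon_n=n^{-4q}$. For each $n\ge N$ we introduce parameters
$$|\kappa_n|\le n\epsilon_n,\qquad|\kappa_n'|\le n\epsilon_n,\qquad\tfrac18\le\mu_n\le\tfrac32,\qquad\epsilon_n^2\le\sigma_n^{q-2}\le G_n^{-1/2}, \tag{12}$$
with $\sigma_n>0$. In particular $\sigma_n=o(1)$.

We use Lemma 2 with $h=1/n$ and $h'=h_n'=\gamma/n+\epsilon_n$. Let $\eta_n$ be a combination of $Z_{n-1}^\sharp,Z_n^\sharp,Z_{n+1}^\sharp$ and $f_n$. Its first three coefficients are determined by
$$(Z_n,\eta_n)=\kappa_n,\qquad(Z_n-Z_{n-1},\eta_n)=\kappa_n',\qquad(V_n,\eta_n)=-\epsilon_n,$$
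and they are $O(n\epsilon_n)$. The coefficient of $f_n$ is the positive number for which $\|V_n\|\|\eta_n\|=\mathcal N$. It is $\asymp n^{-1/2}\|\bar r_n\|$.

Let $r_{n^\pm}$ be the vectors that Lemma 2 associates with $(V_n,\eta_n)$, and put $a_{n^-}=\epsilon_n$ and $a_{n^+}=L_n$. By induction, (4) gives
$$W_{n^-}=I(r_{n^-})+\gamma D_{n-1},\qquad W_{n^+}=D_n,\qquad y_{n^+}=Z_n+\sum_{N\le i\le n}\epsilon_iW_{i^-}.$$
Note that
$$W_{n^-}=O(1)D_n+O(1)D_{n-1}+O(\|\bar r_n\|^{-2})\eta_n.$$
We need three estimates.

**A)** By biorthogonality and Lemma 2,
$$(Z_m,\eta_n)=O(n\epsilon_n),\qquad(W_{m^-},\eta_n)=\delta_{mn}/n+O(n\epsilon_n), \tag{13}$$
and both products vanish for $|m-n|>2$.

**B)** For all $k\ge0$,
$$(W_{n^-},r_k)=O(n). \tag{14}$$
Indeed, the $\mathbb R^2$ component of $W_{n^-}$ is zero for $n>N$ and $O(1)$ for $n=N$. The remaining component has norm $O(1/\|\bar r_n\|)$. It lies in the span of $e_{n-1},e_n,e_{n+1},f_n$ and of the functions supported in $[\sqrt n-1,\sqrt n+2]$.

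The projection of $r_{m^\pm}$ on this space vanishes unless $|\sqrt m-\sqrt n|\le3$, and is then $O(\|\bar r_n\|)$. The projection of $r_1$ vanishes unless $|\sqrt N-\sqrt n|\le3$, and is then at most $\|Y_N\|/T=O(N\|\bar r_n\|)$. That of $r_0$ is zero.

**C)** We have $(I(r_{n^-}),r_{n^+})=1-1/n$. For $n>N$, $(D_{n-1},r_{n^+})=-(1+\gamma)\theta_{n-1}+o(1)$ and $(W_{n^-},b)=0$. For $n=N$, $(W_1,r_{N^+})=o(1)$, $(I(r_{N^-}),b)=-\gamma^2+o(1)$ and $(W_1,b)=1+\gamma$. Hence
$$(W_{n^-},r_{n^+}-b)=o(1)+\begin{cases}1-\gamma(1+\gamma)\theta_{n-1},&n>N,\\ 1-\gamma,&n=N.\end{cases} \tag{15}$$
Since $\gamma\le1/2$, the main term lies in $[1/4,1]$.

**3. Third step: the explicit part of $u_k$.**

The interval $\Omega$ is a disjoint union of intervals $\Omega_0,\dots,\Omega_4$. On $\Omega'=\Omega_0\cup\dots\cup\Omega_3$ we set $u_k=\varphi_k$, with the functions $\varphi_k$ defined below.

Let $\zeta$ be uniform on $[0,1)$, and let $\xi_i,\xi_i'$ be fair signs, all independent. Let $s_n$ be the point of $[\sqrt n,\sqrt n+1)$ congruent to $\zeta$ modulo one, and put $S_n=(-1)^n\xi_{\lfloor s_n\rfloor}$. Then $\mathbb ES_mS_n=(-1)^{m+n}\int\chi_m\chi_n$. We realize these variables on $\Omega_2$ and on $\Omega_3$, with respect to the normalized measure. On these two intervals, $\varphi_1$ is a further independent fair sign.

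- $\Omega_0$ has length $1$. There $\varphi_k=\ell_kU_k$ as in (O5), with $\ell_1=1$ and $\ell_{n^\pm}=\epsilon_n^2$.
- $\Omega_1$ has length $(2+\gamma)T-P$. There $\varphi_1=1/(2+\gamma)$, and $\varphi_k=1$ for $k\ge2$.
- $\Omega_2$ has length $1$ and carries the growing oscillation:
$$\varphi_{n^-}=(G(s_n)-P)^{1/q}S_n,\qquad\varphi_{n^+}=(1-\nu_n)\varphi_{n^-},\qquad\nu_n=\mu_n\epsilon_n/G_n.$$
- $\Omega_3$ has length $4P$ and carries the switching part:
$$\varphi_{n^-}=\varphi_{n^+}=\begin{cases}(1+t'\xi_n')^{p-1},&S_n=1,\\ tJ_n,&S_n=-1,\end{cases}\qquad J_n=3\xi_n'-\sum_{i=n\pm1}B(n,i)\xi_i'.$$

Here $1\le|J_n|\le5$. On $\Omega_2$ we have
$$\int_{\Omega_2}\varphi_{m^-}\,j(\varphi_{n^-})=(-1)^{m+n}\int(G-P)\chi_m\chi_n=O(\min(G_m,G_n)). \tag{16}$$
On $\Omega_3$ we claim that
$$\int_{\Omega_3}\varphi_{m^+}\,j(\varphi_{n^+})=P+P(-1)^{m+n}\!\int\chi_m\chi_n-B(m,n)+E_2(m,n), \tag{17}$$
where $\|E_2\|_f\le C_qt^{q/2-1}+o(1)$ and $C_q$ depends only on $q$. To see this, split the integral according to the value of $(S_m,S_n)$. The constants in the following four cases depend only on $q$.

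- The value $(1,1)$ contributes $P(1+\mathbb ES_mS_n)(1+O(t'^2))$. The last factor takes one value on the diagonal and one off it, so the error has factorization norm $O(Pt'^2)$.
- The value $(-1,1)$ contributes $2\,\mathbb P(S_m=-1,S_n=1)\,\mathbb EJ_m\xi_n'$. This is zero unless $|m-n|=1$, and then equals $-(1+o(1))B(m,n)$.
- The value $(1,-1)$ contributes $O(Pt^{q-1}t')$, and zero for $|m-n|>1$, because $\mathbb Ej(J_n)=0$.
- The value $(-1,-1)$ contributes $O(Pt^q)$, and zero for $|m-n|>2$.

All three error bounds are $O(t^{q/2-1})$, which proves (17).

**4. Fourth step: the remainder.**

The interval $\Omega_4$ has length $1$. To obtain (O1), the pairings on it must equal
$$F(l,k)=(y_l,b-r_k)-\int_{\Omega'}\varphi_l\,j(\varphi_k).$$
Write $F(\Delta_n,k)=F(n^-,k)-F(n^+,k)$, and use the same notation in the second argument.

Passing from $n^-$ to $n^+$ changes $\varphi$ only on $\Omega_0$ and $\Omega_2$. By (16), the change in any pairing on $\Omega'$ is $O(\epsilon_n)$, and a double difference is $O(\epsilon_m\epsilon_n)$. Together with (13) and (14), this gives
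$$F(\Delta_n,k),\ F(k,\Delta_n)=O(n\epsilon_n),\qquad F(\Delta_m,\Delta_n)=\delta_{mn}\frac{\epsilon_n}n+O(n\epsilon_m\epsilon_n). \tag{18}$$

Next we claim that
$$F(m^+,n^+)=\frac{\tau_n}2\delta_{mn}+E_3(m,n),\qquad\|E_3\|_f\le C_qt^{q/2-1}+o(1). \tag{19}$$
Indeed, $(Z_m,b)=(2+\gamma)T$ cancels the contribution of $\Omega_1$ and the constant $P$ in (17). The main terms of (11), other than $\tau_n\delta_{mn}/2$, cancel those of (16) and (17).

The part $\sum_{i\le m}\epsilon_iW_{i^-}$ of $y_{m^+}$ gives a sum over $i$ of rank one matrices, with entries $O(i\epsilon_i)$ by (14). The remaining errors come from $\eta_n$, from $\nu_m,\nu_n$ and from $\Omega_0$. They are $O(\epsilon_m+n\epsilon_n)$, so (5) applies.

For the index $1$, use (8), the identity $Z_N=T((1+\gamma)b+I(r_1))$, and $(Y_n,r_1)=O(NG_N)$. We get
$$(y_1,b-r_1)=T\omega,\quad(y_1,b-r_{n^+})=T+o(1),\quad(y_{n^+},b-r_1)=T(1+\gamma)\omega+O(N^2).$$
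Up to $O(1)$, the corresponding pairings on $\Omega'$ are $T(2+\gamma)^{1-q}$, $T$ and $T(2+\gamma)^{2-q}$. By the definition of $\omega$,
$$F(1,1)=\frac{\omega T}{2+\gamma}+O(1),\qquad F(1,n^+),\ F(n^+,1)=O(N^2). \tag{20}$$

On $\Omega_4$ we look for functions of the form
$$u_1=z_*,\qquad u_{n^-}=z_n+d_n,\qquad u_{n^+}=z_n+\sigma_nd_n,$$
where $z_n$ and $d_n$ have disjoint supports. Then
$$d_n=\frac{u_{n^-}-u_{n^+}}{1-\sigma_n},\quad z_n=u_{n^+}-\sigma_nd_n,\quad j(d_n)=\frac{x_{n^-}-x_{n^+}}{1-\sigma_n^{q-1}},\quad j(z_n)=x_{n^+}-\sigma_n^{q-1}j(d_n).$$
Apply these invertible operations to the rows and to the columns of $F$, respectively. This gives a matrix $\tilde F$ indexed by the symbols $z_*,z_n,d_n$. We take the blocks $\{z_*\}$ and $\{z_n,d_n\}$, and the weights
$$\mathsf w_{z_*}=\frac{\omega T}{2+\gamma},\qquad\mathsf w_{z_n}=\frac{\tau_n}2,\qquad\mathsf w_{d_n}=\frac{\epsilon_n}n.$$

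Let $E$ be the normalized error matrix of Lemma 1. By (18)–(20) and $\epsilon_n^{1/p}\le\epsilon_n^{1/q}=n^{-4}$, it has the following properties.

- Each off-diagonal entry in the row of some $d_m$ or in the column of some $d_n$ is bounded by a constant times $m^{-2}$ or $n^{-2}$, where $d_m$ is its row or $d_n$ its column. The diagonal entries at $d_n$ are $o(1)$.
- The other entries in the row and the column of $z_*$ are $O(N^2T^{-1/q})=o(1)$.
- The entries $E(z_m,z_n)$ are $E_3(m,n)+O(m\epsilon_m+n\epsilon_n)$, multiplied by row and column factors whose product is at most $2$.

By (5), $\|E\|_f\le2C_qt^{q/2-1}+o(1)$. We now fix $t$, and then take $N$ large, so that $\|E\|_f\le c_0$ for all parameters in (12). Lemma 1 then provides the functions on $\Omega_4$, and (O1) holds, as soon as $\tilde F(z_n,d_n)=\tilde F(d_n,z_n)=0$ for all $n$.

**5. Fifth step: the choice of the parameters.**

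We omit the subscript $n$ from the parameters. The two conditions just stated are
$$F(n^+,\Delta_n)=\frac{\sigma}{1-\sigma}F(\Delta_n,\Delta_n),\qquad F(\Delta_n,n^+)=\frac{\sigma^{q-1}}{1-\sigma^{q-1}}F(\Delta_n,\Delta_n). \tag{21}$$
Both right-hand sides are $o(1)\epsilon_n$. By (13) and (16),
$$F(n^+,\Delta_n)=-\kappa+O(\epsilon_n),\qquad F(\Delta_n,n^+)=\epsilon_n\big((W_{n^-},r_{n^+}-b)-\mu+o(1)\big).$$
Thus (21) takes the form
$$\kappa=O(\epsilon_n),\qquad\mu=(W_{n^-},r_{n^+}-b)+o(1). \tag{22}$$

We next express (O2) in terms of the parameters, assuming (21) for all $n$. Put $\Delta u=u_{n^-}-u_{n^+}$, $\Delta x=x_{n^-}-x_{n^+}$ and $\pi=(1-\sigma)/(1-\sigma^{q-1})=1+o(1)$. On $\Omega_4$,
$$|u_{n^+}|^{q-2}\Delta u=\sigma^{q-2}\pi\,\Delta x,\qquad|u_{n^-}|^{q-2}\Delta u=\pi\,\Delta x.$$

**A) Stationarity at $n^+$.** By (O1) and Lemma 2, $\langle g_{n^+},\Delta x\rangle=-(I(r_{n^+}),\eta_n)=h_n'$. Hence (O2) at $n^+$ is equivalent to
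$$\sigma^{q-2}=\frac{-\int_{\Omega'}g_{n^+}|u_{n^+}|^{q-2}\Delta u}{\pi\big(h_n'-\int_{\Omega'}g_{n^+}\Delta x\big)}. \tag{23}$$
The intervals $\Omega_1$ and $\Omega_3$ do not contribute to these integrals, and $\Omega_0$ contributes $o(1)\nu_n$. By (16),
$$-\int_{\Omega_2}g_{n^+}\,j(\varphi_{n^-})=(1+\gamma)\theta_n-\gamma\mu+o(1).$$
The main term lies in $[1/4,3/2]$, because $(1+\gamma)(1-\gamma^2)\ge1$ and $\gamma\mu\le3/4$. So both integrals in (23) are negative and of exact order $\nu_n$. The right-hand side of (23) is therefore $\asymp\nu_n/h_n'$, and it lies in $[\epsilon_n^2,G_n^{-1/2}]$.

**B) Stationarity at $n^-$.** Let $l=n^--1$ be the preceding index. Since
$$g_{n^-}=-\frac{\Delta u}{\epsilon_n}-\gamma\frac{u_{n^-}-u_l}{L_{n-1}},$$
condition (O2) at $n^-$ is equivalent to
$$\pi\big(F(n^-,\Delta_n)-F(l,\Delta_n)\big)+\int_{\Omega'}|u_{n^-}|^{q-2}\Delta u\,(u_{n^-}-u_l)+\frac{\gamma\epsilon_nQ_n}{L_{n-1}}=0, \tag{24}$$
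where $Q_n=\int|u_{n^-}|^{q-2}(u_{n^-}-u_l)^2$.

The part of $Q_n$ on $\Omega'$ is explicit. By Lemma 1, the part on $\Omega_4$ equals
$$F(n^-,n^-)-2F(l,n^-)+\int_{\Omega_4}|u_{n^-}|^{q-2}\int_{\Omega_4}u_l^2.$$
The last two integrals are explicit continuous functions of the parameters and of diagonal entries of $\tilde F$. We use this expression to define $Q_n$ for all parameters in (12).

Then $Q_n=O(G_n)$ for $n>N$ and $Q_N=O(T)$, so $Q_n=O(L_{n-1})$ in both cases. The integral in (24) is $O(\epsilon_n)$. As $y_{n^-}-y_l=Z_n-Z_{n-1}$, the first bracket is $-\kappa'+O(\epsilon_n)$. Thus (24) takes the form
$$\kappa'=O(\epsilon_n). \tag{25}$$

The right-hand sides of (22), (23) and (25) are continuous functions of the parameters with indices at most $n$. For large $N$ they take values in the intervals (12); for $\mu$ this follows from (15). Brouwer's theorem, applied successively for $n=N,N+1,\dots$, gives parameters satisfying all these equations.

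With these parameters we define the functions on $\Omega_4$ by Lemma 1. Then (O1) holds, and so does (O2) for $k\ge2$. For $k=1$, (O2) reads $(I(r_1),b-r_1)=0$, which follows from (8).

**6. Sixth step: the remaining conditions.**

Every finite combination of the $y_k$ has the form $y=\sum c_nZ_n+\sum c_n'W_{n^-}$. Among these vectors, only $W_{n^-}$ has a component along $f_n$. That component is $\asymp n^{-1/2}/\|\bar r_n\|$, so $|c_n'|=O(n/\Lambda_n)\|y\|$.

Taking the inner product with $Z_n^\sharp$ then gives $|c_n|=O(n/\Lambda_n)\|y\|$, because $(W_{i^-},Z_n^\sharp)$ is bounded and vanishes for $|i-n|>1$. The images of $Z_n$ and $W_{n^-}$ under $y_k\mapsto u_k$ grow at most polynomially in $L^q$. The map is therefore well defined and nuclear, which proves (O3).

The bounds on $u_k$ and $a_k$ in (O4) follow from the definitions, (12) and Lemma 1. Clearly $R_2<R_1$. Lemma 2, (7) and (9) give
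$$\frac{R_{n^+}^2}{R_{n^-}^2}\le1-\frac1{3n},\qquad\frac{R_{(n+1)^-}^2}{R_{n^+}^2}\le\big(1+O(1/n)\big)\frac{\Lambda_n^2}{\Lambda_{n+1}^2}\le1-\frac{n^{-3/4}}4.$$
Also $R_{n^\pm}=O(n^{1/16}e^{-n^{1/4}})$. This proves (O4), and (O5) holds by construction.

The numbers $(y_k,b)$ are equal for all $k\ge3$. A multiple of $1_{\Omega_1}$ therefore satisfies the equations in (O6) for $k\ge3$. Adding suitable multiples of $U_1$ and $U_2$ on $\Omega_0$ corrects those for $k=1,2$ and leaves the others unchanged.

Finally, the contribution of $\Omega_2$ gives $\|x_{n^\pm}\|^p=\|u_{n^\pm}\|^q\ge G_n/2$. Since $n\ge k/2$ for $k=n^\pm$, both bounds of the theorem follow. ∎

## 4 CG without the step bound: the noisy case

Let $x_k^\delta$ be the iterates for data $b_\delta$ with $\|b-b_\delta\|\le\delta$. For a fixed $\tau>1$, the discrepancy principle stops at the first index $k(\delta)$ with $\|Ax^\delta_k-b_\delta\|\le\tau\delta$.

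**Corollary 1** *For $p,r,\gamma,A,b$ as in Theorem 1, there are data with $\|b-b_\delta\|=\delta$ such that, for every $\tau>1$, the index $k(\delta)$ is finite and $\|x^\delta_{k(\delta)}\|\to\infty$ as $\delta\to0$. Hence Algorithm 1 with the discrepancy principle is not a regularization method.*

*Proof* Take $b_\delta=(1+\delta/\|b\|)b$. By homogeneity, the iterates and residuals are those of Theorem 1 multiplied by $1+\delta/\|b\|$. The residuals tend to zero, so $k(\delta)$ is finite. They are all positive, so $k(\delta)\to\infty$. ∎

## 5 Matrices and the speed of divergence

In finite dimension the example leaves an arbitrarily large overshoot.

**Corollary 2** *Let $1<p<2$, $0\le\gamma\le1/2$ and $K>0$. There are a matrix $A:\ell^p_d\to\ell^2_{d'}$, nonzero data $b\in\mathcal R(A)$ and an index $k$ such that the first $k$ steps of Algorithm 1 are unique and $\|x_k\|\ge K\|\bar x\|$.*

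*Proof* In the Hilbert space example, choose $k$ with $\|x_k\|\ge K\|\hat x\|$. Project the data space orthogonally onto the span of $y_1,\dots,y_{k+1}$ and of the added coordinates with index at most $k$. This preserves $r_0,\dots,r_k$, the directions, and the lower bounds for $\Phi$ in Proposition 1. The first $k$ steps are therefore unchanged.

The rows of the projected operator are finitely many simple functions. Restrict it to the functions that are constant on the cells of a common finite partition. This space is isometric to some $\ell_d^p$ and contains the iterates. It also contains the conditional expectation of $\hat x$, which is a solution of norm at most $\|\hat x\|$. ∎

For steepest descent with $r=2$, polynomial growth is the worst that can happen.

**Theorem 2** *Let $r=2$, $\gamma=0$ and $b\in\mathcal R(A)$. For any steps in (2) that do not increase the residual,*
$$\|x_n\|\le p(5n+2)\|\bar x\|.$$

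*Proof* Write $x_k^*=A^*y_k$, with $y_0=0$ and $y_{k+1}=y_k+\alpha_kr_k$. Only the component along $r_k$ changes in a step, so
$$\|y_{k+1}\|^2-\|y_k\|^2=\frac{(r_k,y_{k+1})^2-(r_k,y_k)^2}{R_k^2},\qquad(r_k,y_l)=\langle x_l^*,\bar x-x_k\rangle.$$
Put $s_k=\|x_k^*\|$, so that $\|x_k\|=s_k^{q-1}$. It suffices to treat indices $n$ with $s_n=\max_{k\le n}s_k$ and $\|x_n\|>\|\bar x\|$. Let $\Gamma=\|\bar x\|\|x_n\|s_n^2$. Hölder's inequality gives
$$(r_k,y_{k+1})^2\le s_k^{2q-2}s_{k+1}^2+3\Gamma\quad(k<n),\qquad(r_k,y_k)^2\ge s_k^{2q}-2\Gamma\quad(k\le n).$$
By convexity, $s_k^{2q-2}(s_{k+1}^2-s_k^2)\le(s_{k+1}^{2q}-s_k^{2q})/q$. The weights $R_k^{-2}$ are non-decreasing and $s_0=0$, so summation by parts yields
$$s_n^{2q}-2\Gamma\le(r_n,y_n)^2\le R_{n-1}^2\|y_n\|^2\le s_n^{2q}/q+5n\Gamma.$$
Since $s_n^{2q}=\|x_n\|^2s_n^2$ and $1-1/q=1/p$, the assertion follows. ∎

**Remark 1** Theorem 1 does not extend to $p=2$, $\gamma=0$, whatever $r$ is. In that case a step changes only the component of $x_k$ along $g=A^*j_r(b-Ax_k)$, and
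$$|(g,\bar x-x_{k+1})|\le R_k^{r-1}R_{k+1}\le R_k^r=(g,\bar x-x_k).$$
So the error never increases. The divergence of steepest descent is caused by the geometry of the solution space, and it occurs for $p$ arbitrarily close to $2$.

## 6 Conclusions

For $1<p<2$, $1<r<\infty$ and $0\le\gamma\le1/2$, the step bound in the method of [3] cannot be removed. Without it, exact minimization of the residual can produce unbounded iterates on $L^p(0,1)$, and the discrepancy principle does not prevent this.

The example is a worst case with very large constants, and it says nothing about typical imaging problems. We have not decided whether a single operator on the sequence space $\ell^p$ can cause divergence, or what happens if the search stops at the first local minimizer. For $\gamma=0$ and $r=2$, the worst-case growth exponent of $\|x_k\|$ lies between $1/(8p)$ and $1$, and its exact value remains open.
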